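\documentclass[reprint,amsmath,amssymb,prx,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}

\begin{document}

\title{Bodyness in Random Quantum Convolutional Neural Networks
Follows from Counting Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bermejo \emph{et al.} support the classical simulability of Quantum
Convolutional Neural Networks (QCNNs) with an exact formula for the average
$k$-purities of the Heisenberg-evolved measurement operator. Their derivation
combines Weingarten calculus with an enumeration of paths. In this work we give
a short proof that rests on two facts. First, a Pauli operator sent forward
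through the network remains a product of $2\times2$ matrices. Second, each gate
that it reaches divides its mean squared norm by five. Its mean squared
coefficient is therefore $\frac13 5^{-g}$, where $g$ counts those gates, and the
$k$-purities follow from the binomial theorem. The argument restores a binomial
factor missing from the original formula. It also proves the exponential decay
with bodyness, at the optimal rate and for all system sizes.
\end{abstract}

\maketitle

\section{Introduction}

Quantum Convolutional Neural Networks (QCNNs)~\cite{cong} became popular in part
because they can avoid barren plateaus~\cite{pesah}. Bermejo
\emph{et al.}~\cite{bermejo} have argued that they are also effectively
classically simulable. The analytical basis of their argument is that, at random
initialization, the contribution of a Pauli to the Heisenberg-evolved
measurement operator decays exponentially with its bodyness. Theorem~1 of
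Ref.~\cite{bermejo} formalizes this through an exact expression for the average
$k$-purities of a tree-shaped QCNN.

The proof given there vectorizes two copies of the circuit and uses Weingarten
calculus to obtain a transfer matrix on identity and swap operators. It then
enumerates the histories of the swaps and converts the outcome to the Pauli
basis. The decay is read off a numerical evaluation of the resulting sum.

Other second-moment techniques apply to this problem. Once the cross terms
between distinct Paulis are shown to vanish, mean squared Pauli coefficients
evolve by a Markov chain on Pauli strings~\cite{oliveira,harrow}. Braccia
\emph{et al.}~\cite{braccia} contract this chain numerically to obtain the
$k$-purities of QCNNs, and the formulas below could also be extracted from it.
Invariance under single-qubit rotations, the ``Pauli-mixing'' property used in
Ref.~\cite{angrisani}, bounds the contribution of a $k$-body Pauli by $3^{-k}$,
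but does not determine the $k$-purities. Closest to our approach are two
recursions on random trees. Feng, Skinner and Nahum~\cite{feng} pass a
single-qubit density matrix from the leaves to the root of a monitored tree.
Zhang \emph{et al.}~\cite{zhang} compute the shadow norm of a fixed Pauli by
splitting a tree in halves and propagating identity and swap amplitudes.

This leads us to ask: ``\textit{How much does one need to know about a random
gate to obtain the exact $k$-purities?}'' Here we show that one standard
symmetry suffices, namely that the gate favors none of the fifteen non-identity
two-qubit Paulis. We borrow the leaves-to-root recursion of
Refs.~\cite{feng,zhang} and apply it to the norm of a forward-evolved Pauli.
Since norms multiply under tensor products, the recursion involves a single
number. No commutant, transfer matrix or orthogonality of Pauli paths is needed.

The formula in the arXiv version of Ref.~\cite{bermejo} that we consulted omits
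one binomial coefficient, and as printed it fails for a single gate. We prove
the corrected identity under the same hypotheses, and describe the difference in
Appendix~\ref{app:compare}.

\section{Framework}\label{sec:framework}

We consider the architecture of Theorem~1 in Ref.~\cite{bermejo}. The QCNN is a
channel $\Phi$ on $n=2^\eta$ qubits with $L$ layers, where $1\le L\le\eta$. Each
layer groups the remaining qubits into consecutive disjoint pairs. On each pair
it applies a gate $U$ (convolution) and discards the first qubit (pooling):
\begin{equation}\label{eq:node}
\mathcal{N}_U(\cdot)=\Tr_1\!\left[U(\cdot)U^\dagger\right].
\end{equation}
The gates are independent, and each forms a $2$-design over $\mathbb{U}(4)$.
That is, $U^{\otimes2}(\cdot)(U^\dagger)^{\otimes2}$ has the same average as
under the Haar measure.

We measure $O\in\{X,Y,Z\}$ on one output qubit, and expand
\begin{equation}\label{eq:coeff}
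\Phi^\dagger(O)=\sum_P c_P P,\qquad c_P=2^{-n}\Tr[P\,\Phi^\dagger(O)],
\end{equation}
over $P\in\{I,X,Y,Z\}^{\otimes n}$. The bodyness $|P|$ is the number of
non-identity factors of $P$. We call $c_P^2$ the contribution of $P$, and the
$k$-purity is the total contribution at bodyness $k$,
\begin{equation}
p^{(k)}=\sum_{|P|=k}c_P^2 .
\end{equation}

If $L<\eta$, then $\Phi$ is a tensor product of channels on blocks of $2^L$
qubits. The adjoint of a channel maps the identity to the identity, so
$\Phi^\dagger(O)$ acts trivially outside the measured block. Removing the other
blocks changes neither the remaining coefficients nor their bodyness. Hence we
take $n=2^L$ from now on, and the gates form a complete binary tree.

\section{Conceptualizing the decay with bodyness}

In this section we state the results and explain the mechanism behind them. The
appendices contain the formal statement and complete proofs.

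\subsection{Randomly initialized QCNNs}

A gate in layer $l$ is fed by a block of $2^l$ input qubits. The only feature of
a Pauli that will matter is how many of these blocks it touches.

\begin{definition}[Active gate]
A gate is active for $P$ if $P$ acts non-trivially on at least one of the input
qubits that feed it. We write $g(P)$ for the number of active gates.
\end{definition}

Since $\Tr[P\,\Phi^\dagger(O)]=\Tr[O\,\Phi(P)]$, we may evolve $P$ forward
rather than $O$ backward. Each map $\mathcal{N}_U$ then receives two
single-qubit operators and returns one. An inactive gate returns a multiple of
the identity. An active gate spreads the squared norm of its input evenly, on
average, over fifteen Paulis, and only three of them survive the partial trace.
This gives a factor of $3/15=1/5$ per active gate.

\begin{result}[Informal]\label{res:trace}
In a randomly initialized tracing out QCNN, a Pauli $P$ of bodyness $k\ge1$ has
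average contribution $\frac13 5^{-g(P)}\le\frac13 5^{1-k}$. Adding these
contributions gives the exact average $k$-purities.
\end{result}

\subsection{Measurement-based QCNNs}

The pooled qubit may instead be measured, with the outcome controlling a unitary
on its partner. As observed in Ref.~\cite{pesah}, such a control can be absorbed
into the preceding gate. In Appendix~\ref{app:meas} we use this to deduce the
following.

\begin{result}[Informal]\label{res:meas}
Result~\ref{res:trace} holds unchanged for measurement-based pooling on the same
tree.
\end{result}

\section{Discussion}

We have derived the average $k$-purities of a tree-shaped QCNN from a symmetry
of one gate, an induction on the depth, and the binomial theorem. The induction
gives the contribution of each individual Pauli, so the exponential decay is
established before any sum is taken.

Two caveats are in order. First, the proof uses that the two inputs of a gate
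come from disjoint subcircuits with independent gates. Like Theorem~1 of
Ref.~\cite{bermejo}, it does not address overlapping convolutional gates, shared
parameters or trained circuits.

Second, the decay is a statement about individual Paulis. High-bodyness Paulis
are numerous, and the mean bodyness $\sum_k k\,\E[p^{(k)}]$ equals $(8/5)^L$
(see Appendix~\ref{app:compare}). This is compatible with the truncation
guarantees of Ref.~\cite{angrisani}, which concern expectation values in a state
rather than the evolved operator itself.

\clearpage
\onecolumngrid
\appendix

\section*{Appendices}

\section{Proof of Result~\ref{res:trace}}

In this section we recall the one average that we need, and then state and prove
the formal version of Result~\ref{res:trace}.

\subsection{Averaging over one gate}

For Hermitian $d\times d$ matrices, let $\langle A,B\rangle=\Tr[AB]/d$ and
$\|A\|^2=\langle A,A\rangle$. The Paulis form an orthonormal basis, and
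$\|A\otimes B\|=\|A\|\,\|B\|$. We write $I$ for the identity on any number of
qubits. The next fact is standard (compare Refs.~\cite{oliveira,harrow}).

\begin{lemma}\label{lem:gate}
Let $U$ form a $2$-design over $\mathbb{U}(4)$, and let $M$ be a fixed traceless
Hermitian $4\times4$ matrix. Then every two-qubit Pauli $Q\ne I$ satisfies
$\E[\langle Q,UMU^\dagger\rangle^2]=\|M\|^2/15$.
\end{lemma}

\begin{proof}
The square is linear in $(UMU^\dagger)^{\otimes2}$, so we may take $U$ to be Haar
random. The fifteen choices of $Q$ all have eigenvalues $1,1,-1,-1$ and are
therefore unitarily conjugate. By invariance of the Haar measure, the fifteen
averages are equal. Since $UMU^\dagger$ is traceless, they add up to
$\|UMU^\dagger\|^2=\|M\|^2$.
\end{proof}

\subsection{Exact derivation of the $k$-purities}

\begin{theorem}\label{thm:main}
Consider the QCNN of Sec.~\ref{sec:framework}, with $L\ge1$ layers of
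independent $2$-design gates on $n=2^L$ qubits, and let $O\in\{X,Y,Z\}$. Then
$c_I=0$, and for every Pauli $P\neq I$,
\begin{equation}\label{eq:single}
\E[c_P^2]=\frac13\,5^{-g(P)}\le\frac13\,5^{1-|P|}.
\end{equation}
Moreover, for every $k\ge1$ and with $a=2/5$,
\begin{equation}\label{eq:purity}
\E[p^{(k)}]=\frac23\left(\frac32\right)^{k}\sum_{k_1,\dots,k_L}
\binom{2k_L}{k}\left(\frac12\right)^{2k_L-k}
a^{1+2\sum_{l=1}^{L-1}k_l}\,\prod_{l=1}^{L-1}\binom{2k_l}{k_{l+1}},
\end{equation}
where the sum runs over integers with $k_1=1$ and $1\le k_{l+1}\le2k_l$.
\end{theorem}

\begin{proof}
\emph{One Pauli.} Define the Hermitian $2\times2$ matrix $A_P=2^{1-n}\Phi(P)$,
so that $c_P=\langle O,A_P\rangle$. Split $P=P'\otimes P''$ into halves, and let
$A_{P'}$ and $A_{P''}$ be the corresponding matrices of the two subtrees. If $U$
is the last gate, then
\begin{equation}\label{eq:step}
A_P=\tfrac12\Tr_1[UMU^\dagger],\qquad M=A_{P'}\otimes A_{P''}.
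\end{equation}
The recursion starts from a tree with no layers, where $A_P=P$ and $g(P)=0$. In
particular $A_I=I$ at every depth, and so $c_I=0$. If $P\neq I$, then $A_P$ is
traceless because $\Phi$ preserves the trace. By Eq.~\eqref{eq:step}, $M$ is then
traceless too. In this case the last gate is active, so
\begin{equation}\label{eq:g}
g(P)=1+g(P')+g(P'')\qquad(P\neq I).
\end{equation}

We show by induction on $L$ that $\E\|A_P\|^2=5^{-g(P)}$. This is clear if $L=0$
or $P=I$. Otherwise, note that $U$, $A_{P'}$ and $A_{P''}$ are independent, as
they depend on disjoint sets of gates. Applying Lemma~\ref{lem:gate}
conditionally on $M$, and then the induction hypothesis, we get for each
$\sigma\in\{X,Y,Z\}$
\begin{equation}\label{eq:key}
\E[\langle\sigma,A_P\rangle^2]
=\E[\langle I\otimes\sigma,UMU^\dagger\rangle^2]
=\frac{\E\|A_{P'}\|^2\;\E\|A_{P''}\|^2}{15}
=\frac13\,5^{-g(P)}.
\end{equation}
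Summing over $\sigma$ completes the induction, and $\sigma=O$ gives the equality
in Eq.~\eqref{eq:single}. For the inequality, layer $l$ has at least $|P|/2^l$
active gates, whence $g(P)\ge|P|(1-1/n)\ge|P|-1$.

\emph{Summing over Paulis.} We use a generating function, as is customary for
branching processes~\cite{harris}. Let
$u_L(z)=\frac12\sum_P5^{-g(P)}z^{|P|}$, where $P$ runs over all Paulis on $2^L$
qubits, including the identity. Writing $[z^k]$ for the coefficient of $z^k$,
Eq.~\eqref{eq:single} gives $\E[p^{(k)}]=\frac23[z^k]u_L$ for $k\ge1$.
Equation~\eqref{eq:g} gives $2u_L-1=\frac15\big((2u_{L-1})^2-1\big)$, that is,
\begin{equation}\label{eq:u}
u_L=a\,(1+u_{L-1}^2),\qquad u_0=\tfrac12+\tfrac32z .
\end{equation}
By the binomial theorem, for all $j,m,k\ge1$,
\begin{equation}
[z^k]\,u_j^{m}=a^m\sum_{r=1}^{m}\binom mr\,[z^k]\,u_{j-1}^{2r},
\end{equation}
where the term $r=0$ drops out because it is constant in $z$. Apply this identity
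$L$ times, starting from $j=L$ and $m=1$, and name the successive summation
indices $k_1,\dots,k_L$. The successive values of $m$ are then
$1,2k_1,\dots,2k_{L-1}$. Substituting
$[z^k]u_0^{2k_L}=\binom{2k_L}{k}(\frac32)^k(\frac12)^{2k_L-k}$ at the end yields
Eq.~\eqref{eq:purity}.
\end{proof}

When $|P|=n$, all $n-1$ gates are active and the bound in Eq.~\eqref{eq:single}
is attained. Hence the base $5$ cannot be increased in any bound that holds
uniformly in $n$.

\subsection{Comparison with the original formula}\label{app:compare}

Our indices $k_l$ are the indices $k_l^s$ of Ref.~\cite{bermejo}, and
Eq.~\eqref{eq:purity} agrees term by term with the formula in Theorem~1 there,
except for the factor $\binom{2k_L}{k}$. In the language of that paper, this
factor chooses which $k$ of the final $2k_L$ swaps become non-identity Paulis. It
cannot be left out. For $L=1$, Lemma~\ref{lem:gate} gives $\E[p^{(1)}]=6/15$ and
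$\E[p^{(2)}]=9/15$, as does Eq.~\eqref{eq:purity}. Without the factor one would
get $1/5$ and $3/5$, which do not add up to one.

As a further check, for $L=2$ Eq.~\eqref{eq:purity} reads
\begin{equation}
\E[p^{(k)}]=\frac{3^{k-1}}{125}\left[8\binom2k+\binom4k\right]
=\frac{20}{125},\ \frac{42}{125},\ \frac{36}{125},\ \frac{27}{125}
\qquad(k=1,2,3,4),
\end{equation}
and these values add up to one.

The quantity evaluated numerically in Ref.~\cite{bermejo} is
$\E[p^{(k)}]/\big(3^k\binom nk\big)$. This is the mean of $\E[c_P^2]$ over the
Paulis of bodyness $k$, so Eq.~\eqref{eq:single} bounds it by $\frac13 5^{1-k}$
for every $n$.

To finish, we compute the mean bodyness quoted in the main text.
Equation~\eqref{eq:u} gives $u_j(1)=2$ for all $j$, and hence
$u_j'(1)=\frac85u_{j-1}'(1)$ with $u_0'(1)=\frac32$. Therefore
$\sum_kk\,\E[p^{(k)}]=\frac23u_L'(1)=(8/5)^L$.

\section{Measurement-based QCNN}\label{app:meas}

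In this section we prove Result~\ref{res:meas}. Suppose that after each gate $U$
the first qubit is measured and discarded, and that the outcome $x\in\{0,1\}$
triggers a unitary $V(x)$ on the second. The unitaries $V(x)$ may vary from gate
to gate, and they may be fixed or drawn independently of all the gates. Averaging
over outcomes with the Born rule gives the channel\footnote{Each summand already
has trace equal to the probability of its outcome. We therefore omit the
additional weight $p(x)$ written in Ref.~\cite{bermejo}, with which the map would
not preserve the trace.}
\begin{equation}
\rho\mapsto\sum_{x}\big(\langle x|\otimes V(x)\big)\,U\rho U^\dagger\,
\big(|x\rangle\otimes V(x)^\dagger\big)=\mathcal{N}_{WU}(\rho),
\qquad W=\sum_x|x\rangle\langle x|\otimes V(x).
\end{equation}
Each $W$ is unitary. Conditioned on all the $W$, the gates $WU$ are again
independent $2$-designs, by invariance of the Haar measure. The network is thus a
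tracing out QCNN as in Sec.~\ref{sec:framework}, and Theorem~\ref{thm:main}
applies to it without change.

\end{document}
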